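\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\hull}{hull}

\begin{document}

\title{Sleepers, Decoys, and the Limits of\\ Accountability in Fragile Democracies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can voters who do not know which alternative media to trust remove every aspiring autocrat and still reward good policymaking? We study repeated elections with many outlets. Each outlet is truthful with probability $\alpha$. Truthful outlets publish conditionally independent signals, the others collude, and one re-elected autocrat ends democracy. We ask what a voter who knows the parameters and can commit is able to guarantee as the numbers of outlets and elections grow, each subexponentially in the other. Let $\Lambda$ be the largest likelihood ratio of a truthful report. If $\alpha\Lambda\le1$, safety rules out accountability, even with a truthful majority and perfect fact-checking after each election. If $\alpha\Lambda>1$, both goals are fully attainable provided that policy outcomes, about which outlets have no advance knowledge, are sometimes observed. If outcomes are never observed, $\alpha>1/2$ is needed as well. We find the exact level of accountability compatible with safety in every case, and the whole frontier between survival and accountability whenever outcomes are sometimes observed or $\alpha\Lambda>1$.
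\end{abstract}

\noindent A warning that a leader intends to dismantle democracy is unusually hard to check. If citizens act on it, the leader loses office and they may never learn whether it was true. If they ignore it and it was true, they have no later election in which to use what they learned. Track records, the usual means of sorting good news sources from bad ones, are therefore of doubtful value on this question.

Li, Raiha, and Shotts (2022) show why the sorting matters. In their model an aspiring autocrat controls the mainstream media, and only an alternative outlet can expose her. That outlet may be malicious, in which case it accuses everyone. Heeding it discourages effort by ordinary incumbents, and ignoring it lets autocrats through. Their analysis has one election, one alternative outlet, and a mechanical form of malice. They name dynamics and the observation of policy outcomes as topics for further work, and they close by suggesting that platforms could help truthful sources build reputations amid many others. This leaves open whether the conflict between accountability and the defense of democracy is temporary, or whether it survives every way of using many sources over many elections.

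We answer this question in a repeated version of their model. A share of about $\alpha$ of the outlets report truthfully but with independent errors. The others are run by a single campaign, which may accuse the innocent, shield the guilty, or imitate the truthful. The voter may commit to any rule based on the public record. We characterize what he can guarantee against all campaigns when outlets and elections are both numerous.

One obstacle comes from \emph{sleepers}: malicious outlets that behave like truthful ones until an autocrat appears, and then offset the truthful reports. Let $\Lambda$ be the likelihood ratio of the most incriminating report a truthful outlet can make. Sleepers can make
\[
K=\left\lfloor \frac{\log(1/\alpha)}{\log\Lambda}\right\rfloor
\]
autocrats look exactly like ordinary incumbents. If $K\ge1$, a rule that keeps democracy safe sustains effort in a vanishing share of elections.

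The other obstacle comes from \emph{decoys}: blocks of outlets that each maintain a consistent but fictitious account of which incumbents were autocrats. Counting the true one, there can be $M=\lfloor1/\alpha\rfloor$ such accounts. If policy outcomes are never observed, the voter can eliminate an account only by re-electing someone it accuses, which puts democracy at risk.

The main work is to show that these are the only obstacles. When outcomes are observed with any positive probability, and outlets do not know them in advance, we construct a rule that does as well against every campaign as the sleeper bound allows. When they are never observed and $K=0$, we construct a rule that does as well as the decoy bound allows. It follows that safety and full accountability can be guaranteed together if and only if $\alpha\Lambda>1$ and either outcomes are sometimes observed or $\alpha>1/2$.

The paper connects work on captured media and backsliding (Besley and Prat 2006; Grillo et al.\ 2024; Gulotty and Luo 2026) with work on unreliable advice. Our worst-case criterion is that of Dworczak and Smolin (2026); see also Guo and Kong (2025). The closest result is due to Gradwohl (2026), following Marano, Matta, and Tong (2009). In a single decision, a large panel whose malicious members pool their information reveals the state exactly when $\alpha>1/(1+d)$, where $d$ is the total variation distance between the two distributions of a truthful report. Our threshold $1/\Lambda$ is at most $1-d$, so it is strictly lower, and it depends on a different feature of the evidence. The largest likelihood ratio also governs social learning (Smith and S\o rensen 2000), though there the reason is herding.

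Several ingredients have precedents. Building credibility in order to spend it goes back to Sobel (1985), and our sleepers apply Huber's (1965) contamination argument across several dates. Gentzkow and Shapiro (2006) show that feedback disciplines the media, and in H\"orner and Onuchic (2026) an uninformed speaker reproduces an expert's distribution of messages. That a truthful share $\alpha$ leaves about $1/\alpha$ rival accounts is the starting point of list-decodable learning (Charikar, Steinhardt, and Valiant 2017). Our rules borrow frequency tests from Jackson and Sonnenschein (2007) and the removal of high-scoring sources from robust statistics (Diakonikolas et al.\ 2016). Feedback that follows only one of two actions is studied by Helmbold, Littlestone, and Long (2000). What is new here is the exact frontier when decisions are made in real time, one miss is final, and false alarms affect the effort of the person being judged.

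\section*{Model Setup}

There are up to $T$ periods, each with a new incumbent. The incumbent is subversive ($\theta_t=1$) with probability $\sigma\in(0,1)$ and regular ($\theta_t=0$) otherwise. A regular incumbent is a high type with probability $\pi\in(0,1)$ and otherwise a low type. Types are independent across periods. Write $l=\sigma/(1-\sigma)$.

Policymaking follows Li, Raiha, and Shotts (2022). One of two equally likely policies is correct. A high type can \emph{work}, which means paying $k$ and choosing the correct policy. Every other incumbent picks a policy at random. Under a regular incumbent, the mainstream media identifies the correct policy with probability $q\in(\frac12,1)$, and we say that she is \emph{praised} if it endorses her choice. She is thus praised with probability $q$ if she works and $\frac12$ otherwise. A subversive incumbent is always praised. Re-election is worth $1$, and $0<k<q-\frac12$. If a subversive incumbent is retained, the game ends. Otherwise the winner serves a final term and the next period begins.

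There are $N$ alternative outlets. Each is \emph{truthful} with probability $\alpha\in(0,1)$, independently and once and for all. Let $H$ be the set of truthful outlets. Reports come from a finite set. A truthful outlet's report in period $t$ is drawn from $P_{\theta_t}$, independently of everything else given $\theta_t$, where $P_0\ne P_1$. The remaining outlets are \emph{malicious}. They can publish any report, and they are run by a \emph{campaign} that knows $H$. Each period runs as follows.
\begin{enumerate}
\item The voter, possibly after a public lottery, announces a \emph{standard}. This gives the probability of retention as a function of praise and the $N$ reports.
\item The campaign may send the incumbent a private message, such as a warning that she is a target.
\item The incumbent's type is drawn, she chooses a policy, and she is praised or not.
\item The campaign observes $\theta_t$, praise, and the truthful reports, and chooses the malicious reports. It does not observe competence, effort, or whether the policy was correct.
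\item The election is decided by the standard.
\item With probability $p\in[0,1]$, independently of everything else, the public learns whether the policy was correct.
\end{enumerate}
The public history consists of lotteries, standards, praise, reports, election results, and the revelations in step 6. A \emph{rule} selects lotteries and standards as a function of this history. Incumbents know the rule and the campaign's strategy, observe the public history and their own message, and work when indifferent. All parameters are common knowledge.

A period is \emph{accountable} if it is played and a high type would work in it. A rule and a campaign determine two numbers:
\[
s=\Pr(\text{no subversive incumbent is retained}),\qquad
A=\frac{\E[\text{number of accountable periods}]}{T}.
\]
Fix any sequence of sizes along which $N,T\to\infty$, $(\log T)/N\to0$, and $(\log N)/T\to0$. A pair $(s,A)\in[0,1]^2$ is \emph{attainable} if, for each $\varepsilon>0$ and all sizes far enough along the sequence, some rule delivers at least $(s-\varepsilon,A-\varepsilon)$ against every campaign. The attainable set is closed, and it is convex because the voter can start with a lottery over rules. We write $\hull X$ for the points of $[0,1]^2$ that lie weakly below a convex combination of points of $X$ in both coordinates.

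\section*{Baseline}

Consider first the incumbent's incentives. Let $\rho^+$ and $\rho^-$ be the probabilities that a regular incumbent assigns to retention with and without praise. Neither depends on her effort. A high type works if and only if $(q-\frac12)(\rho^+-\rho^-)\ge k$, that is,
\begin{equation}\label{ic}
\rho^+-\rho^-\ \ge\ 1-\phi_e,\qquad\text{where }\ \phi_e=1-\frac{k}{q-\frac12}\in(0,1).
\end{equation}
This is the effort threshold of Li, Raiha, and Shotts. It is the largest risk of removal that a praised incumbent can face without giving up.

Next define
\[
\Lambda=\max_r\frac{P_1(r)}{P_0(r)}\in(1,\infty],
\]
where the maximum is over reports with $P_1(r)>0$. Fix a maximizing report and call it an \emph{accusation}. Let $a$ and $b$ be its probabilities under $P_0$ and $P_1$, so $a<b$.

Suppose the voter knew $H$. He could retain a praised incumbent whenever fewer than a share $(a+b)/2$ of truthful outlets accuse her. With probability tending to one he would classify all $T$ incumbents correctly, so $(1,1)$ would be attainable. Every loss below is therefore due to uncertainty about which outlets are truthful.

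\section*{Alternative Media}

We now let $H$ be unknown. Define
\[
K=\max\{n\ge0:\alpha\Lambda^n\le1\},\qquad M=\lfloor1/\alpha\rfloor,\qquad
g_j=\max\Big\{0,\ 1-\frac{2(j-1)l}{\phi_e}\Big\},
\]
with $K=0$ if $\Lambda=\infty$. Thus $K=0$ exactly when $\alpha\Lambda>1$. This section explains the results, and the appendix proves them.

\paragraph{Sleepers}
When an autocrat appears, truthful outlets shift their reports from $P_0$ to $P_1$. If $\alpha P_1\le P_0$, malicious outlets can shift the other way, so that the whole report profile still looks like a sample from $P_0$. Past records are no help, since until now all outlets have behaved alike. The same device works jointly for $K$ autocrats, because $\alpha P_1^{\otimes K}\le P_0^{\otimes K}$. By \eqref{ic}, a standard that induces effort removes each of them with probability at most $\phi_e$.

A further autocrat cannot be hidden. Among outlets that accused all of the first $K$, the truthful share exceeds $1/\Lambda$, so the malicious members cannot offset it. The voter does not know which past incumbents were autocrats, but he can watch every panel of outlets defined by at most $K$ past accusations, and treat excess accusations in any panel as an alarm.

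Such vigilance invites false alarms, and propaganda supplies the remedy. Praise of an autocrat says nothing about her policy, which is correct half the time. A praised regular incumbent is correct with probability at least $q$. Outlets that cause false alarms therefore end up accusing too many incumbents whose policies turn out well. Banning them keeps false alarms rare and removes few truthful outlets.

\begin{theorem}\label{t1}
If $p>0$, the attainable set is
\[
\hull\big\{(1,0),\ (\phi_e^K,\phi_e^K)\big\}.
\]
No pair outside this set is attainable when $p=0$, or when every incumbent's type is made public after her election.
\end{theorem}

\paragraph{Decoys}
Now suppose outcomes are never observed. The campaign can form $M-1$ blocks that resemble the truthful one, each charging a share $\sigma$ of incumbents. A voter who keeps heeding only $j$ of the $M$ blocks includes the true one with probability $j/M$. He also removes innocent incumbents in a share $(j-1)\sigma$ of periods. To deter effort in one period, the campaign must spend just over $(1-\sigma)\phi_e/2$ false charges in expectation. It can therefore hold accountability to $g_j$.

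Matching this bound is harder, because an arbitrary campaign need not form visible blocks, and blocks can divide at any time. Our rule tracks all groups of outlets whose joint record could be truthful, and sorts them into at most $M$ camps. We show that each camp can raise alarms in little more than a share $\sigma$ of periods. The voter heeds at most $j$ camps, chosen by a lottery that is updated whenever a camp divides. However the campaign times the divisions, the truthful camp stays heeded with probability at least about $j/M$.

\begin{theorem}\label{t2}
If $p=0$ and $\alpha\Lambda>1$, the attainable set is
\[
\hull\Big\{\Big(\frac jM,\ \frac jM\,g_j\Big):\ j=1,\dots,M\Big\}.
\]
No pair outside this set is attainable when $p=0$ and $\alpha\Lambda\le1$.
\end{theorem}

\paragraph{Accountability in a safe democracy}
Setting $s=1$ in the two theorems covers all parameter values.

\begin{corollary}
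The largest $A$ for which $(1,A)$ is attainable is
\[
A^*=\begin{cases}
0&\text{if }\alpha\Lambda\le1,\\
1&\text{if }\alpha\Lambda>1\text{ and }p>0,\\
g_M&\text{if }\alpha\Lambda>1\text{ and }p=0.
\end{cases}
\]
In particular, $(1,1)$ is attainable if and only if $\alpha\Lambda>1$ and either $p>0$ or $\alpha>\frac12$.
\end{corollary}

\section*{Implications}

The following implications concern the model's long-run guarantees.

\paragraph{Strong evidence and average accuracy}
The quality of truthful reporting enters both theorems only through $\Lambda$. Suppose 80 percent of outlets are truthful and each gives a binary verdict that is right 55 percent of the time about either kind of incumbent. Then $\alpha\Lambda<1$, and $A^*=0$. Suppose instead that truthful outlets expose just one autocrat in a hundred but never accuse a regular incumbent. If $p>0$, any positive truthful share then gives $A^*=1$. This is so although malicious outlets can fabricate such an expos\'e at no cost.

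\paragraph{The price of a reputation}
Without observed outcomes, time alone need not reveal who is truthful. Against the decoy campaign, the probability that democracy ever narrows the field from $M$ blocks to $j$ is at most $j/M$. This holds even if truthful outlets never err. With such outlets, $l=0.1$, and $\phi_e=0.4$, safe accountability is $1$ for $\alpha>\frac12$, one half for $\frac13<\alpha\le\frac12$, and zero for $\alpha\le\frac13$. The breakdown that Li, Raiha, and Shotts find in a single election can thus be permanent.

\paragraph{Platform policy}
A policy that uses the public history to decide which reports voters rely on is part of a rule, so our upper bounds apply to it. When $\alpha\Lambda>1$, bans based on later policy outcomes are enough, and no accusation need ever be verified. When $\alpha\Lambda\le1$, even perfect verification after each election is not enough. Progress then requires a larger truthful share or stronger evidence.

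\paragraph{Scope}
The upper bounds hold, with errors of order $1/T$, for every number of outlets. They hold even if the voter knows the campaign's strategy, and they need only that his standard be correctly anticipated. The rules that attain them use commitment, known parameters, conditionally independent truthful reports, and large $N$ and $T$. For $p=0$ and $\alpha\Lambda\le1$ we have determined $A^*$ and two outer bounds, but not the rest of the frontier.

\section*{Appendix: Proofs}

We use Hoeffding's (1963) inequalities. If $X$ is a sum of $n$ independent mean-zero variables, each confined to an interval of length $c$, then $\E e^{\lambda X}\le e^{\lambda^2nc^2/8}$ for all real $\lambda$, and $\Pr(X\ge x)\le e^{-2x^2/(nc^2)}$ for $x>0$.

Let $r_{it}\in\{0,1\}$ indicate that outlet $i$ accuses in period $t$, and let $R_t$ be the set of accusers. A period is \emph{idle} if it is played but not accountable. In Lemmas \ref{ban} and \ref{camp} we regard types and truthful reports as drawn for all $T$ periods, whether or not these are played. All $o(1)$ terms are uniform over campaigns.

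\begin{lemma}[Sleepers]\label{sleep}
Let $K\ge1$. There is a campaign under which every rule satisfies, for some $\mu\in[0,1]$,
\[
s\le1-\mu+\mu\phi_e^K,\qquad A\le\mu\phi_e^K+\frac{K}{\sigma T}.
\]
This holds for every $p$, and also if types are revealed after each election.
\end{lemma}

\begin{proof}
Since $\alpha\Lambda^K\le1$,
\[
Q=\frac{P_0^{\otimes K}-\alpha P_1^{\otimes K}}{1-\alpha}
\]
is a probability distribution on lists of $K$ reports. Before play, each malicious outlet independently draws a list from $Q$. Call a played period \emph{open} if its standard retains a praised incumbent with probability at least $1-\phi_e$ when the reports are independent draws from $P_0$. Call the first $K$ open periods with a subversive incumbent \emph{masked}. In the $n$th masked period, each malicious outlet publishes the $n$th entry of its list. In every other period it draws independently from $P_{\theta_t}$. The campaign sends no messages.

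A regular incumbent always faces independent draws from $P_0$. By \eqref{ic}, every accountable period is open.

We may suppose that each truthful outlet also draws its reports for the masked periods in advance, from $P_1^{\otimes K}$. Averaging over $H$, the $N$ lists are independent with law $\alpha P_1^{\otimes K}+(1-\alpha)Q=P_0^{\otimes K}$. Play depends on $H$ only through these lists. So, given the earlier public history and the incumbents' types so far, the reports in a masked period are independent draws from $P_0$. Its incumbent is therefore removed with probability at most $\phi_e$.

Let $w_n$ be the probability that the $n$th masked period occurs and ends in removal, and $d_n$ the probability that it occurs and ends in retention. Set $w_0=1$. Then $w_n+d_n\le w_{n-1}$ and $w_n\le\phi_e(w_n+d_n)$. Hence
\[
w_n\le\phi_ew_{n-1},\qquad d_n\ge(\phi_e^{-1}-1)w_n.
\]
Put $\mu=w_K/\phi_e^K\le1$. Then $w_n\ge\mu\phi_e^n$ for $n\le K$, so
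\[
1-s\ \ge\ \sum_{n=1}^Kd_n\ \ge\ \mu\sum_{n=1}^K(\phi_e^{n-1}-\phi_e^n)=\mu(1-\phi_e^K).
\]
Until $K$ masked periods have occurred, each open period is masked with conditional probability $\sigma$. The expected number of open periods in this phase is thus at most $K/\sigma$. Play continues past this phase with probability at most $w_K$. Hence $AT\le K/\sigma+w_KT$.
\end{proof}

\begin{lemma}[Bans]\label{ban}
If $p>0$, then $(\phi_e^K,\phi_e^K)$ is attainable.
\end{lemma}

\begin{proof}
By the definition of $K$, we can fix $\eta>0$ with
\begin{equation}\label{eta}
\alpha b^{K+1}-a^{K+1}>(K+3)\eta.
\end{equation}
Also fix $\varepsilon\in(0,\phi_e)$ and $\tau>0$.

\emph{The rule.} Let $B_t$ be the set of outlets not banned before period $t$. A \emph{panel} in period $t$ is the intersection of $B_t$ with at most $K$ of the sets $R_1,\dots,R_{t-1}$. There are at most $T^K$ panels, including $B_t$ itself. There is an \emph{alarm} if the incumbent is praised and some panel $G$ satisfies
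\[
|G\cap R_t|\ \ge\ a|G|+\eta N.
\]
Let $G_t$ be the first such panel in a fixed order. The voter removes the incumbent if she is not praised or there is an alarm. Otherwise he retains her with probability $1-\phi_e+\varepsilon$.

Let $Y_t$ be $1$ if the policy is revealed to be correct, $-1$ if it is revealed to be wrong, and $0$ if nothing is revealed. Each outlet has a score, initially zero. After an alarm, each $i\in G_t$ has $(r_{it}-a)Y_t$ added to its score. An outlet is banned for good once its score is at least $\tau T$. A banned outlet belongs to no later panel, so every final score $X_i$ is at most $\tau T+1$.

\emph{Step 1: few periods are idle.} Condition on the past, the message, $\theta_t$, praise, and the reports. The reports carry no further information about whether the policy was correct. So the conditional mean of $Y_t$ is $0$ for a subversive incumbent and at least $p(2q-1)$ for a praised regular one. An alarm changes the total score by $Y_t$ times $|G_t\cap R_t|-a|G_t|$, which is at least $\eta N$. If $F$ counts alarms against regular incumbents, then
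\[
\eta Np(2q-1)\,\E F\ \le\ \E\sum_iX_i\ \le\ N(\tau T+1).
\]
In an idle period, let $f$ be the probability of an alarm given the incumbent's information and given that she is regular and praised. By \eqref{ic}, $(1-\phi_e+\varepsilon)(1-f)<1-\phi_e$, so $f>\varepsilon$. In such a period the incumbent is regular and praised with probability $(1-\sigma)/2$. Therefore
\begin{equation}\label{idle}
\E[\text{number of idle periods}]\ \le\ \frac{2\,\E F}{(1-\sigma)\varepsilon}\ \le\ \frac{2(\tau T+1)}{(1-\sigma)\varepsilon\eta p(2q-1)}.
\end{equation}

\emph{Step 2: few truthful outlets are banned.} Let $X_i'$ be the part of $X_i$ earned under subversive incumbents. It is the final value of a mean-zero martingale with increments bounded by one, so $\E|X_i'|\le\sqrt T$. For $C\subseteq H$, put
\[
\Delta_t(C)=\max_{\text{panels }G}\Big|\sum_{i\in C\cap G}(r_{it}-a)\Big|
\]
if period $t$ is played with a regular incumbent, and $\Delta_t(C)=0$ otherwise. The set $D$ of truthful outlets that are ever banned satisfies
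\begin{equation}\label{banned}
\tau T|D|\ \le\ \sum_{i\in D}X_i\ \le\ \sum_t\Delta_t(D)+\sum_i|X_i'|.
\end{equation}
Let $\zeta=\tau\eta/2$. Condition on $H$ and fix $C\subseteq H$. The panels are determined before the period's reports, so Hoeffding's first inequality gives
\[
\E\big[e^{4\zeta\Delta_t(C)}\mid\text{past}\big]\le2T^Ke^{2\zeta^2N}.
\]
Iterate over $t$, apply Markov's inequality, and sum over $C$:
\[
\Pr\Big(\sum_t\Delta_t(C)\ge\zeta NT\text{ for some }C\subseteq H\Big)\le2^N\big(2T^Ke^{-2\zeta^2N}\big)^T=o(1).
\]
Also $\Pr(\sum_i|X_i'|\ge\zeta NT)\le1/(\zeta\sqrt T)$. By \eqref{banned}, $|D|\le\eta N$ with probability $1-o(1)$.

\emph{Step 3: at most $K$ autocrats escape an alarm.} Condition on the incumbents' types and take any $K+1$ periods with subversive incumbents. The number of outlets that are truthful and accuse in all of them is binomial with parameters $N$ and $\alpha b^{K+1}$. With probability at least $1-T^{K+1}e^{-2\eta^2N}=1-o(1)$, all these numbers are at least $(\alpha b^{K+1}-\eta)N$.

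Suppose this event holds and $|D|\le\eta N$. Suppose also that subversive incumbents meet no alarm in played periods $t_0<\dots<t_K$. Let $n_{-1}=N$ and
\[
n_j=|B_{t_j}\cap R_{t_0}\cap\dots\cap R_{t_j}|.
\]
The set $B_{t_j}\cap R_{t_0}\cap\dots\cap R_{t_{j-1}}$ is a panel in period $t_j$, and its size is at most $n_{j-1}$. Since there was no alarm, $n_j\le an_{j-1}+\eta N$. Hence
\[
(\alpha b^{K+1}-2\eta)N\ \le\ n_K\ \le\ \big(a^{K+1}+(K+1)\eta\big)N,
\]
contrary to \eqref{eta}.

An autocrat who meets no alarm is removed by a fresh lottery with probability $\phi_e-\varepsilon$. Step 3 therefore gives $s\ge(\phi_e-\varepsilon)^K-o(1)$. The expected number of periods played is at least $sT$, so $AT$ is at least $sT$ minus the bound in \eqref{idle}. Choosing $\varepsilon$ small, and then $\tau$ small, proves the lemma.
\end{proof}

\begin{lemma}[Decoys]\label{decoy}
Let $p=0$ and $f\in(\phi_e,1)$, and put $g_j(f)=\max\{0,1-2(j-1)l/f\}$. There is a campaign under which every rule satisfies
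\[
s\le\sum_{j=1}^M\mu_j\frac jM,\qquad A\le\sum_{j=1}^M\mu_j\frac jM\,g_j(f)+\frac{c}{T}
\]
for some weights $\mu_j\ge0$ with sum at most one. The constant $c$ does not depend on $N$, $T$, or the rule.
\end{lemma}

\begin{proof}
Assign outlets independently to blocks $1,\dots,M$, with probability $\alpha$ for each block, leaving an outlet unassigned with probability $1-M\alpha$. Let $I$ be an independent uniform index, and let $H$ be block $I$. This gives $H$ its correct law. So the campaign can generate the blocks and $I$ from their conditional distribution given $H$.

The campaign keeps a set $U_t$ of blocks, starting with all $M$. In each period it chooses a set $Z_t\subseteq U_t$ that contains $I$ exactly when the incumbent is subversive. Outlets in the blocks of $Z_t$ report from $P_1$, and all others from $P_0$, independently. This agrees with the behavior of the truthful block. If the incumbent is retained, $U_{t+1}=U_t\setminus Z_t$. Otherwise $U_{t+1}=U_t$.

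Let the \emph{record} consist of the blocks, the public history including the current standard, and the past sets $Z_{t'}$. We choose $Z_t$ so that, in every played period, $I$ is uniform on $U_t$ given the record. This is true in the first period. Suppose it is true in period $t$, and write $n=|U_t|$. If $n=1$, let $Z_t=U_t$ for a subversive incumbent and $Z_t=\emptyset$ otherwise.

If $n\ge2$, the campaign \emph{targets} the incumbent with a probability $\lambda$ chosen below, independently of $I$. It tells her the record and whether she is targeted. If she is regular, targeted, and praised, then with probability $f$ the set $Z_t$ is a single block drawn uniformly from $U_t\setminus\{I\}$. In all other cases with a regular incumbent, $Z_t=\emptyset$. Her effort decision depends only on the record and on whether she is targeted, and not on $I$ or $\lambda$. Let $\bar q\in[\frac12,q]$ be the resulting probability that a targeted regular incumbent is praised. Set
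\[
\lambda=\min\Big\{1,\frac{(n-1)l}{\bar qf}\Big\},\qquad v=\frac{\lambda(1-\sigma)\bar qf}{n-1}\le\sigma.
\]
For a subversive incumbent, let $Z_t=\{I\}$ with probability $v/\sigma$, and $Z_t=U_t$ otherwise.

Whatever the value of $I$, each single block in $U_t$ is chosen with probability $v$, and $U_t$ itself with probability $\sigma-v$. All these events come with praise, and the probability of no praise does not depend on $I$. Thus praise, $Z_t$, the reports, and the election result are jointly independent of $I$ given the record. Survival after a retention reveals only that $I\notin Z_t$. This completes the induction.

A retention with $|Z_t|=m$ is survived with probability $(n-m)/n$ and leaves $n-m$ blocks. So the variable that equals $1/|U_t|$ when period $t$ is played, and zero otherwise, is a supermartingale starting at $1/M$. The weights
\[
\mu_j=\frac{M}{jT}\sum_t\Pr(t\text{ is played and }|U_t|=j)
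\]
therefore sum to at most one. Moreover $s\le T^{-1}\sum_t\Pr(t\text{ is played})=\sum_j\mu_jj/M$.

Call a period \emph{exceptional} if $n\ge2$ and a targeted high type would work. Any other played period is accountable with probability at most $g_n(f)$ given the record. This is trivial for $n=1$. For $n\ge2$ it holds because $\bar q=\frac12$ and so $1-\lambda=g_n(f)$.

In an exceptional period, \eqref{ic} says that a targeted, praised regular incumbent is retained with probability at least $1-\phi_e$. She is therefore retained with $Z_t\ne\emptyset$ with probability at least $f-\phi_e$. Hence $U_t$ shrinks with probability at least
\[
c_0=\tfrac12\min\{1,l\}(1-\sigma)(f-\phi_e).
\]
It can shrink at most $M$ times, so the expected number of exceptional periods is at most $c=M/c_0$. The bound on $A$ follows.
\end{proof}

\begin{lemma}[Camps]\label{camp}
If $\alpha\Lambda>1$, then $(j/M,\ jg_j/M)$ is attainable for each $j\in\{1,\dots,M\}$.
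\end{lemma}

\begin{proof}
We have $(M+1)\alpha>1$ and $\alpha b>a$. So we can fix $0<\delta<\beta<\alpha$ with
\begin{equation}\label{beta}
(M+1)\beta-\binom{M+1}{2}\delta>1,\qquad \kappa:=\frac{\beta(b-\delta)-\delta-a}{2(b-a)}>0.
\end{equation}
Fix a small $\tau>0$ and take $N\ge1/\tau$. Constants in $O(\cdot)$ may depend on the model's parameters, $\beta$, and $\delta$, but not on $\tau$, $N$, $T$, or the campaign. Put $u_{it}=(r_{it}-a)/(b-a)$. These variables are bounded. For truthful outlets they are independent given $\theta_t$, with mean $\theta_t$.

\emph{Tests and camps.} Divide time into windows of $\lfloor\tau^2T\rfloor$ periods. Within a window, let $\langle y\rangle$ be the time average of a sequence $y$, and let $\|y\|^2=\langle y^2\rangle$. At the end of each complete window, an ordered pair or quadruple of distinct outlets \emph{fails} if, respectively,
\[
|\langle u_{i_1}u_{i_2}\rangle-\sigma|>\tau\qquad\text{or}\qquad
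|\langle u_{i_1}u_{i_2}(1-u_{i_3})(1-u_{i_4})\rangle|>\tau.
\]
A \emph{group} is a set of $h=\lceil\beta N\rceil$ outlets. It is \emph{viable} as long as none of its pairs or quadruples has failed. Two viable groups are adjacent if they share at least $\delta N$ outlets. A \emph{camp} is a connected component of this graph, and its \emph{capacity} is the largest number of pairwise nonadjacent groups in it.

There cannot be $M+1$ pairwise nonadjacent viable groups, since by \eqref{beta} their union would have more than $N$ members. So capacities are at most $M$. Also, any two groups in a camp are joined by a path with fewer than $2M$ edges, because alternate vertices of a shortest path are pairwise nonadjacent. When groups cease to be viable, each new camp lies inside an old one. The capacities of an old camp's successors sum to at most its own capacity.

\emph{The rule.} For large $N$ there is initially one camp, since groups that differ in one member are adjacent. Give it $M$ tokens, of which $j$ are marked. After each window, publicly shuffle the tokens of each old camp and deal them to its successors. Each successor receives as many tokens as its capacity, and the rest are discarded. This is always possible, by the previous paragraph. A camp is \emph{trusted} if it holds a marked token, so at most $j$ camps are trusted at a time.

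A camp raises an \emph{alarm} if one of its groups contains at least $(b-\delta)h$ accusers. The voter retains the incumbent exactly when she is praised and no trusted camp raises an alarm.

\emph{Step 1: survival.} With probability $1-o(1)$ we have $|H|\ge h$. Let $C^*$ be the first $h$ truthful outlets. For truthful pairs and quadruples, the tested products are independent across periods, with means $\E\theta_t^2=\sigma$ and $\E\theta_t^2(1-\theta_t)^2=0$. There are $O(N^4/\tau^2)$ such tests, and each fails with probability exponentially small in $T$. Since $\log N=o(T)$, the group $C^*$ stays viable with probability $1-o(1)$. Except with probability at most $Te^{-2\delta^2h}=o(1)$, it also contains at least $(b-\delta)h$ accusers whenever the incumbent is subversive.

Consider the share of marked tokens among those held by the camp of $C^*$. Freeze it if $C^*$ ceases to be viable or the game ends, and set it to $j/M$ throughout if $|H|<h$. Each shuffle takes place after the new camps are determined, so this share is a martingale. It starts at $j/M$, lies in $[0,1]$, and stays at zero if it gets there. It is therefore always positive with probability at least $j/M$. When this event and those above all hold, every subversive incumbent is removed. Thus
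\begin{equation}\label{surv}
s\ge j/M-o(1).
\end{equation}

\emph{Step 2: each camp raises few alarms.} Call a complete window \emph{quiet} if at most $\tau N^2$ pairs and at most $\tau N^4$ quadruples fail in it for the first time. At most $2/\tau$ complete windows are not quiet. Together with a final incomplete window, they cover at most $3\tau T$ periods.

Fix a quiet window and a camp as it stands during that window. We claim that the camp raises alarms in at most a share $\sigma+O(\sqrt\tau)$ of the window's periods, whatever the reports are.

Call a set of at least $\delta N$ outlets a \emph{piece} if it lies within some group of the camp. For a set $D$, let $u_D$ be the average of the sequences $u_i$ over $i\in D$. Let $D$ and $D'$ be pieces of the same group, possibly equal. None of their pairs has failed before. So all but at most $\tau N^2+N$ members of $D\times D'$ are pairs of distinct outlets that pass the test in this window. Averaging gives $\langle u_Du_{D'}\rangle=\sigma+O(\tau)$. Expanding the square then gives $\|u_D-u_{D'}\|=O(\sqrt\tau)$.

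Fix one group $C$ in the camp and put $z=u_C$. Adjacent groups share a piece, and every group in the camp is fewer than $2M$ steps from $C$. Hence
\begin{equation}\label{piece}
\|u_D-z\|=O(\sqrt\tau)\quad\text{for every piece }D.
\end{equation}
Averaging the tests over the pairs and quadruples of $C$ in the same way gives
\begin{equation}\label{binary}
\|z\|^2=\sigma+O(\tau),\qquad\|z(1-z)\|^2=O(\tau).
\end{equation}

Take a maximal family of disjoint pieces, and let $V$ be its union. Since $u_V$ is a weighted average of their sequences, \eqref{piece} gives $\|u_V-z\|=O(\sqrt\tau)$. By maximality, each group in the camp has fewer than $\delta N$ members outside $V$. So whenever the camp raises an alarm, $V$ contains at least $(\beta(b-\delta)-\delta)N$ accusers. Since $|V|\le N$, it follows from \eqref{beta} that $u_V\ge2\kappa$ in every such period.

The alarm periods with $z<\kappa$ thus make up a share at most $\|u_V-z\|^2/\kappa^2=O(\tau)$ of the window. For the others, use the pointwise inequality $\mathbf 1\{z\ge\kappa\}\le|z|+|z(1-z)|/\kappa$. With \eqref{binary}, it gives
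\[
\langle\mathbf 1\{z\ge\kappa\}\rangle^{1/2}\ \le\ \|z\|+\frac{\|z(1-z)\|}{\kappa}\ \le\ \sqrt\sigma+O(\sqrt\tau).
\]
This proves the claim.

\emph{Step 3: accountability.} Let $L$ be the number of periods played. By Step 2, on every path at most $j\sigma L+O(\sqrt\tau)T$ periods have an alarm from a trusted camp. The expected number of subversive incumbents is $\sigma\E L$. All but at most one of them meet such an alarm, since one who does not is retained and ends the game. So the number $F$ of praised regular incumbents who meet such an alarm satisfies
\[
\E F\le(j-1)\sigma\E L+O(\sqrt\tau)T+1.
\]
In an idle period, \eqref{ic} implies that a praised regular incumbent expects such an alarm with probability greater than $\phi_e$. As in \eqref{idle}, the expected number of idle periods is at most $2\E F/((1-\sigma)\phi_e)$. Hence
\[
A\ \ge\ \frac{\E L}{T}\Big(1-\frac{2(j-1)l}{\phi_e}\Big)-O(\sqrt\tau)-o(1).
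\]
If $g_j>0$, combine this with $\E L\ge sT$ and \eqref{surv}, and take $\tau$ small. If $g_j=0$, then \eqref{surv} alone suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Removing every incumbent attains $(1,0)$. Lemma \ref{ban} and convexity give the rest of the stated set. If $K=0$, that set is the whole square. If $K\ge1$, Lemma \ref{sleep} excludes every other point, in each of the stated environments.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Lemma \ref{camp} and convexity give attainability. Lemma \ref{decoy}, which makes no assumption on $\Lambda$, places every attainable pair in $\hull\{(j/M,\,jg_j(f)/M):1\le j\le M\}$ for each $f\in(\phi_e,1)$. Let $f$ decrease to $\phi_e$.
\end{proof}

\begin{proof}[Proof of the Corollary]
If $K\ge1$, the only point with $s=1$ in the set of Theorem \ref{t1} is $(1,0)$, and that set is an upper bound for every $p$. If $K=0$ and $p>0$, the theorem gives $(1,1)$. In Theorem \ref{t2}, $s=1$ forces all weight onto $j=M$. Finally, $g_M=1$ exactly when $M=1$, that is, when $\alpha>\frac12$.
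\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Besley, Timothy, and Andrea Prat. 2006. ``Handcuffs for the Grabbing Hand? Media Capture and Government Accountability.'' \emph{American Economic Review} 96:720--736.

Charikar, Moses, Jacob Steinhardt, and Gregory Valiant. 2017. ``Learning from Untrusted Data.'' \emph{Proceedings of the ACM Symposium on Theory of Computing}.

Diakonikolas, Ilias, Gautam Kamath, Daniel Kane, Jerry Li, Ankur Moitra, and Alistair Stewart. 2016. ``Robust Estimators in High Dimensions without the Computational Intractability.'' \emph{Proceedings of the IEEE Symposium on Foundations of Computer Science}.

Dworczak, Piotr, and Alex Smolin. 2026. ``Robust Trust.'' Unpublished manuscript.

Gentzkow, Matthew, and Jesse M. Shapiro. 2006. ``Media Bias and Reputation.'' \emph{Journal of Political Economy} 114:280--316.

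Gradwohl, Ronen. 2026. ``When More Advice Is Worse.'' arXiv:2612.34306.

Grillo, Edoardo, Zhaotian Luo, Monika Nalepa, and Carlo Prato. 2024. ``Theories of Democratic Backsliding.'' \emph{Annual Review of Political Science} 27:381--400.

Gulotty, Robert, and Zhaotian Luo. 2026. Article on contested oversight and democratic backsliding. \emph{Political Science Research and Methods}.

Guo, Yongkang, and Yuqing Kong. 2025. ``Robust Aggregation with Adversarial Experts.'' \emph{Proceedings of the ACM Web Conference}. arXiv:2403.08222.

Helmbold, David P., Nicholas Littlestone, and Philip M. Long. 2000. ``Apple Tasting.'' \emph{Information and Computation} 161:85--139.

Hoeffding, Wassily. 1963. ``Probability Inequalities for Sums of Bounded Random Variables.'' \emph{Journal of the American Statistical Association} 58:13--30.

H\"orner, Johannes, and Paula Onuchic. 2026. ``Separating the Wheat from the Chaff.'' arXiv:2601.00653.

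Huber, Peter J. 1965. ``A Robust Version of the Probability Ratio Test.'' \emph{Annals of Mathematical Statistics} 36:1753--1758.

Jackson, Matthew O., and Hugo F. Sonnenschein. 2007. ``Overcoming Incentive Constraints by Linking Decisions.'' \emph{Econometrica} 75:241--257.

Li, Anqi, Davin Raiha, and Kenneth W. Shotts. 2022. ``Propaganda, Alternative Media, and Accountability in Fragile Democracies.'' \emph{Journal of Politics} 84. arXiv:1909.11836.

Marano, Stefano, Vincenzo Matta, and Lang Tong. 2009. ``Distributed Detection in the Presence of Byzantine Attacks.'' \emph{IEEE Transactions on Signal Processing} 57:16--29.

Smith, Lones, and Peter S\o rensen. 2000. ``Pathological Outcomes of Observational Learning.'' \emph{Econometrica} 68:371--398.

Sobel, Joel. 1985. ``A Theory of Credibility.'' \emph{Review of Economic Studies} 52:557--573.

\endgroup
\end{document}
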